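\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{paralist}
\usepackage[round]{natbib}

\allowdisplaybreaks
\newcommand{\bsa}{\boldsymbol{a}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rd}{\,\mathrm{d}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A sharp comparison inequality for unions of rare Gaussian events
with an application to estimated correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

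\begin{document}
\maketitle

\begin{abstract}
We study how the probability $\mu$ of a union of $J$ Gaussian half-spaces depends on the correlations among them. Write $\mu=\Phi(-\beta)$. We prove that stretching the distances between the unit normals by at most a factor $t$ lowers $\max(\beta,0)^2$ by at most $2\log(J)(t-1)/(t+1)$. This holds for all thresholds and all correlation matrices, however rare the event, and the constant is best possible for every $t$. The case $t=1$ is Slepian's inequality and the limit $t\to\infty$ is the union bound. It follows that, when the marginal probabilities are given, the sample correlation matrix of $n$ ordinary observations determines $\log\mu$ to within $O((\log J)^{3/2}/\sqrt n)$, simultaneously for all thresholds. We show that no estimator has a better rate. We also obtain a Johnson--Lindenstrauss lemma that preserves all of these probabilities to relative error $\epsilon$ in dimension $O(\epsilon^{-2}\log^3J)$, and a deterministic polynomial time algorithm that finds a rare event probability to within a factor $J^\epsilon$.
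\end{abstract}

\section{Introduction}

This paper is about how much the probability of a union of rare Gaussian events can change when the correlations among the events change. We find the worst case, and it does not get worse as the events become rarer.

The question arises from \citet{omc}. They estimate such probabilities with an importance sampler called ALOE, which goes back to \citet{karp} and was used for random fields by \citet{abl}. For a model of the Polish power grid with $5772$ constraints, they report a failure probability of $3.7\times10^{-23}$ with a coefficient of variation of $0.0024$. The quantity being estimated is
\begin{align}\label{eq:mu}
\mu(\tau)=\Pr\bigl(\cup_{j=1}^JH_j\bigr),\quad H_j=\{\omega_j^\tran\bsx\ge\tau_j\},\quad\bsx\sim\dnorm(0,I),
\end{align}
for unit vectors $\omega_j\in\real^d$ and thresholds $\tau=(\tau_1,\dots,\tau_J)$.

ALOE multiplies the union bound $\bar\mu=\sum_j\Pr(H_j)$ by a factor between $1/J$ and $1$. The union bound uses only the marginal distributions. The factor depends on all $J(J-1)/2$ correlations $R_{ij}=\omega_i^\tran\omega_j$, which are treated as known. In practice they would come from a record in which none of the events ever happened. We would like to know whether such a record can support a small relative error at $10^{-23}$. \citet{omc} also point out that optimizing the operating point of a grid moves the thresholds and leaves the correlations alone. A guarantee should therefore hold for all $\tau$ at once.

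Section~\ref{sec:two} has our main result, Theorem~\ref{thm:main}. For rare events it says that stretching the distances $\Vert\omega_i-\omega_j\Vert$ by at most a factor $t$ multiplies $\mu$ by at most about $J^{(t-1)/(t+1)}$. Section~\ref{sec:est} applies this to estimated correlations. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that on the order of $\epsilon^{-2}\log^3J$ observations are sufficient, and necessary, for relative error $\epsilon$ at all thresholds. Neither $d$ nor $\mu$ enters that sample size. Section~\ref{sec:det} gives deterministic bounds that narrow the factor $J$ left open by the union bound to $J^\epsilon$ in polynomial time. Section~\ref{sec:comp} compares Theorem~\ref{thm:main} with earlier inequalities and shows that it is sharp. Section~\ref{sec:power} returns to the power grid and Section~\ref{sec:disc} lists some limitations. The longer proofs are in the appendix. The rest of this section describes related work.

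The inequality of \citet{slepian} gives the direction in which $\mu$ moves when correlations fall, but not the amount. The Sudakov--Fernique inequality and its error bound by \citet{chatterjee} give an amount, but for the expected maximum. Most quantitative comparisons of probabilities bound the absolute error. See \citet{cckk22} and \citet{fklz}, and for recent Gaussian and bootstrap approximations under general covariance, \citet{lopes} and \citet{cckk26}. An absolute error near $n^{-1/2}$ is of no help at $10^{-23}$. The closest relative error bound that we know is by \citet{zhang}, for a common threshold of size $O(\sqrt{\log J})$.

Our proof combines Slepian's inequality, the concavity theorem of \citet{ehrhard}, and the union bound. Replacing Ehrhard's concave function by a tangent is a known device; see \citet{paouris}. The step we believe to be new is to take the tangent plane in all $J$ thresholds, to constrain it by the union bound, and to average it over a common factor.

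The idea of pairing the lemma of \citet{jl} with a Gaussian comparison is due to \citet{meka}, who used it to compute expected suprema deterministically. \citet{cds} used it for polytope probabilities with absolute error. Section~\ref{sec:det} follows Meka's plan.

\section{Two Gaussian models}\label{sec:two}

Throughout, $J\ge2$, and $C$ and $c$ are positive absolute constants. A model is a list $\Omega=(\omega_1,\dots,\omega_J)$ of unit vectors. They may be linearly dependent or repeated. Let $\Omega'$ be a second model, possibly in another dimension, and mark its quantities with primes. Both models use the same thresholds, so they share the marginal probabilities $P_j=\Phi(-\tau_j)$. Both $\mu$ and $\mu'$ lie in $[\bar\mu/J,\bar\mu]$.

It is convenient to work with the generalized reliability index \citep{ditlevsen},
$$
\beta=\beta(\tau)=-\Phi^{-1}(\mu(\tau))\in[-\infty,\infty),
$$
and with $\beta_+=\max(\beta,0)$. For rare events, $\beta^2/2$ is close to $\log(1/\mu)$. The function $\Phi(-x)e^{x^2/2}$ is decreasing, so $J\Phi(-s)\le\Phi(-\sqrt{s^2-2\log J})$ when $s\ge\sqrt{2\log J}$. On this scale the union bound gives
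\begin{align}\label{eq:union}
\sqrt{s^2-2\log J}\le\beta\le s,\quad\text{for } s=\min_j\tau_j\ge\sqrt{2\log J}.
\end{align}
The upper bound $\beta\le\min_j\tau_j$ holds for all $\tau$.

We compare the models through the distances $\ell_{ij}=\Vert\omega_i-\omega_j\Vert=\sqrt{2(1-R_{ij})}$.

\begin{theorem}\label{thm:main}
Let $t\ge1$ and suppose that $\ell'_{ij}\le t\ell_{ij}$ for all $i$ and $j$. Then for every $\tau\in\real^J$,
\begin{align}\label{eq:main}
\beta_+^2\le(\beta'_+)^2+2\,\frac{t-1}{t+1}\log J.
\end{align}
If all of the $\tau_j$ equal $\tau_0$, and $0<\tau_0\le(t+1)\beta'$, then also
\begin{align}\label{eq:nojay}
\tau_0-\beta'\le t(\tau_0-\beta).
\end{align}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

Section~\ref{sec:sharp} shows that the coefficient of $\log J$ in~\eqref{eq:main} cannot be lowered for any $t$. Inequality~\eqref{eq:nojay} is a version of the Sudakov--Fernique inequality for tails. It does not involve $J$, so by taking limits over finite subsets it applies to separable Gaussian random fields with mean zero and unit variance.

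For a symmetric statement, define the distortion
$$
\rho=\rho(\Omega,\Omega')=\max_{i<j}\frac{|\ell'_{ij}-\ell_{ij}|}{\ell'_{ij}+\ell_{ij}}\in[0,1],
$$
with $0/0=0$. Each ratio equals $\tanh(|\log(\ell'_{ij}/\ell_{ij})|/2)$, so $\rho$ obeys the triangle inequality.

\begin{corollary}\label{cor:rare}
For any two models and any $\tau$, $|\beta_+^2-(\beta'_+)^2|\le2\rho\log J$. If $b=\min(\beta,\beta')>0$, then
\begin{align}\label{eq:ratio}
|\log(\mu'/\mu)|\le(1+b^{-2})\rho\log J.
\end{align}
If $\min(\mu,\mu')\le0.1$, then $|\log(\mu'/\mu)|\le8\rho\log J$.
\end{corollary}
\begin{proof}
For $\rho<1$ the first claim is~\eqref{eq:main}, used in both directions with $t=(1+\rho)/(1-\rho)$. For $\rho=1$ it follows from~\eqref{eq:union}. Let $g(y)=-\log\Phi(-\sqrt y)$. The Mills ratio bound $\Phi(-x)\ge x\varphi(x)/(1+x^2)$ gives $0<g'(y)\le(1+1/y)/2$, which proves~\eqref{eq:ratio}.

Now suppose that $\mu\le0.1$, so that $\beta>0$ and $\beta^2-1\ge0.64$. If $\beta'\ge1$ we use~\eqref{eq:ratio}. Otherwise $\beta^2-1\le2\rho\log J$, and since $g(1)<1.85$,
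$$
0\le\log(\mu'/\mu)\le g(\beta^2)\le1.85+(\beta^2-1)\le4(\beta^2-1).\qedhere
$$
\end{proof}

\subsection{Events that are not rare}

When $\mu$ is near one, the distances are not quite enough. Two nearly opposite normals with $\tau=0$ leave a thin wedge whose probability is proportional to $\Vert\omega_1+\omega_2\Vert$, to first order. Let $\rho^\pm\ge\rho$ be the distortion between the doubled lists $(\pm\omega_j)$ and $(\pm\omega'_j)$. An absolute error bound suffices in this range. The next lemma uses the method of \citet{nazarov} and is close to Lemma 2.2 of \citet{fklz}.

\begin{lemma}\label{lem:abs}
If $|R'_{ij}-R_{ij}|\le\delta\min\{1-R_{ij}^2,\,1-(R'_{ij})^2\}$ for all $i<j$, then $|\mu'-\mu|\le29\,\delta\log J$ for every $\tau\in\real^J$.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\begin{corollary}\label{cor:all}
For any two models and every $\tau\in\real^J$, $|\log(\mu'/\mu)|\le C\rho^\pm\log J$.
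\end{corollary}
\begin{proof}
By Corollary~\ref{cor:rare} we may assume that $\mu,\mu'>0.1$. Because $|\log(\mu'/\mu)|\le\log J$, we may also assume that $\rho^\pm\le1/2$. Then $t=(1+\rho^\pm)/(1-\rho^\pm)$ has $t^2-1\le16\rho^\pm$. Both $1-R_{ij}$ and $1+R_{ij}$ change by at most a factor $t^2$, so
$|R'_{ij}-R_{ij}|\le(t^2-1)\min\{1-|R_{ij}|,\,1-|R'_{ij}|\}$.
Lemma~\ref{lem:abs} applies with $\delta=16\rho^\pm$, and $|\log(\mu'/\mu)|\le10|\mu'-\mu|$.
\end{proof}

Corollary~\ref{cor:all} can be averaged over thresholds that are random and independent of $\bsx$. The same bound therefore holds for multivariate $t$ vectors, and for a Gaussian vector plus any independent disturbance.

\subsection{Linear maps}

In our applications the second model is a linear image of the first, rescaled to unit length.

\begin{lemma}\label{lem:linear}
Let $0\le\delta<1$. Let the matrix $G$ satisfy $1-\delta\le\Vert Gw\Vert\le1+\delta$ for every unit vector $w$ in the span of any two of the $\omega_j$. Then the model $\omega'_j=G\omega_j/\Vert G\omega_j\Vert$ has $\rho^\pm\le\delta$.
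\end{lemma}
\begin{proof}
Pairs with $\omega_i=\pm\omega_j$ are not distorted. Any other pair spans a plane, on which $G$ has singular values $\sigma_1,\sigma_2\in[1-\delta,1+\delta]$. On the unit circle of that plane, $w\mapsto Gw/\Vert Gw\Vert$ has angular speed $\sigma_1\sigma_2/\Vert Gw\Vert^2$. This lies in $[1/t,t]$ for $t=(1+\delta)/(1-\delta)$, so angles change by at most a factor $t$. The chord length $2\sin(\theta/2)$ is increasing and concave on $[0,\pi]$ and vanishes at $0$, so chords also change by at most a factor $t$.
\end{proof}

\section{Estimated correlations}\label{sec:est}

Suppose that $R$ is unknown and that we observe independent $\bsy_1,\dots,\bsy_n\sim\dnorm(0,R)$. The sample correlation matrix has entries
$$
\hat R_{ij}=\sum_{l=1}^ny_{li}y_{lj}\Bigm/\Bigl(\,\sum_{l=1}^ny_{li}^2\sum_{l=1}^ny_{lj}^2\Bigr)^{1/2}.
$$
Let $\hat\mu(\tau)$ and $\hat\beta(\tau)$ be the union probability and index under $\dnorm(0,\hat R)$. ALOE can compute $\hat\mu$ to any relative accuracy. We allow $n$ to be far smaller than $J$ and $d$, and then $\hat R$ is singular.

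\begin{theorem}\label{thm:upper}
Let $0<\alpha<1$ and $\delta_n=\bigl(\sqrt2+\sqrt{2\log(J^2/\alpha)}\,\bigr)/\sqrt n$. For every correlation matrix $R$, with probability at least $1-\alpha$,
\begin{align}\label{eq:upper}
\sup_{\tau\in\real^J}\Bigl|\log\frac{\hat\mu(\tau)}{\mu(\tau)}\Bigr|\le C\log J\sqrt{\frac{\log(J/\alpha)}n},
\end{align}
and the bounds of Corollary~\ref{cor:rare} hold for all $\tau$ with $\delta_n$ in place of $\rho$.
\end{theorem}
\begin{proof}
Write $y_{lj}=\omega_j^\tran\bsx_l$ for independent $\bsx_l\sim\dnorm(0,I)$, and let $G$ have rows $\bsx_l^\tran/\sqrt n$. Then $\hat R$ is the correlation matrix of the model $G\omega_j/\Vert G\omega_j\Vert$. On a fixed line or plane, the singular values of $G$ lie within $(\sqrt2+u)/\sqrt n$ of $1$, except with probability at most $2e^{-u^2/2}$ \citep[Theorem II.13]{davidson}. There are fewer than $J^2/2$ pairs, so Lemma~\ref{lem:linear} gives $\rho^\pm\le\delta_n$ with probability at least $1-\alpha$. (That bound is trivial if $\delta_n\ge1$.) Finally $\delta_n\le4\sqrt{\log(J/\alpha)/n}$, and we apply Corollaries~\ref{cor:rare} and~\ref{cor:all}.
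\end{proof}

When $R$ is known we can simulate the observations, and Theorem~\ref{thm:upper} with $\alpha=1/2$ becomes a dimension reduction.

\begin{corollary}\label{cor:jl}
For any model $\Omega$ and $0<\epsilon<1$ there is a model $\Omega'$ in dimension at most $C\epsilon^{-2}\log^3J$ with $e^{-\epsilon}\le\mu'(\tau)/\mu(\tau)\le e^\epsilon$ for all $\tau\in\real^J$.
\end{corollary}

One might expect~\eqref{eq:upper} to be wasteful. It charges every pair with the largest of $J(J-1)/2$ sampling errors and it allows no cancellation among them. Nevertheless the rate is optimal, among all estimators.

\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $J_0$ with the following property. Let $J\ge J_0$ and $n\ge\log J$, and let $\tilde\mu(\cdot)>0$ be any estimate of the function $\mu(\cdot)$ based on $\bsy_1,\dots,\bsy_n$. Then for some correlation matrix $R$,
$$
\Pr\biggl(\,\sup_{\tau\in\real^J}\Bigl|\log\frac{\tilde\mu(\tau)}{\mu(\tau)}\Bigr|\ge c\,\frac{(\log J)^{3/2}}{\sqrt n}\biggr)\ge\frac12.
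$$
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

The exponent $3/2$ has a simple source. A cluster of $J$ nearly parallel normals can fill out a grid of dimension $m$, proportional to $\log J$. An $m\times m$ covariance matrix can only be learned to within about $\sqrt{m/n}$ in each of $m$ directions. The thresholds can then be chosen to make those $m$ errors add up.

\section{Deterministic bounds}\label{sec:det}

\citet{omc} close by suggesting the use of generalized upper and lower bounds for the probability of a union. Bounds that are valid for arbitrary events cannot gain much in the worst case. The probabilities of all intersections of up to $m\le\sqrt J$ events determine $\mu$ only to within a factor of order $J/m^2$ \citep{linial}. For Gaussian half-spaces, Theorem~\ref{thm:main} lets us do much better.

Let $0<\epsilon\le1$, $\delta=\epsilon/20$ and $t=1+\delta$, and write $\varphi_k$ for the $\dnorm(0,I_k)$ density. The algorithm is as follows:
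\begin{compactenum}[\quad1)]
\item Find a $k\times d$ matrix $G$ that satisfies the condition of Lemma~\ref{lem:linear}, with $\delta^{-2}\log J\le k\le C\delta^{-2}\log J$. Let $\omega_j'=G\omega_j/\Vert G\omega_j\Vert$.
\item Let $f_j(\bsz)=\varphi_k(\bsz)\,\Phi\bigl((\bsz^\tran\omega'_j-t\tau_j)/\sqrt{t^2-1}\,\bigr)$.
\item Let $h=\delta^2\log(J)/(7k)$ and $L_j=\{\bsz\in h\ints^k\mid\Vert\bsz-\tau_j\omega'_j/t\Vert\le5\sqrt k\}$.
\item Return $\check\mu=h^k\sum_{\bsz\in\cup_jL_j}\max_{j:\bsz\in L_j}f_j(\bsz)$.
\end{compactenum}
We count an arithmetic operation, a rounding, or an evaluation of $\Phi$ or an elementary function as one step.

\begin{theorem}\label{thm:det}
If $\mu\le0.1$, then $J^{-\epsilon}\check\mu\le\mu\le J^\epsilon\check\mu$. The value $\check\mu$ can be computed deterministically in $\mathrm{poly}(J,d,1/\epsilon)+J^{O(\epsilon^{-2}\log(2/\epsilon))}$ steps.
\end{theorem}
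\begin{proof}
See the appendix.
\end{proof}

For fixed $\epsilon$ the cost is polynomial in $J$ and $d$, and it does not depend on $\mu$.

\section{Comparisons}\label{sec:comp}

Earlier comparisons are usually stated in terms of $\Delta=\max_{ij}|R'_{ij}-R_{ij}|$. For instance, \citet{cckk22} show that $|\mu'-\mu|\le C\sqrt\Delta\log J$. No bound in terms of $\Delta$ can improve on $\mu'/\mu\le J$ at all thresholds. To see this, compare $J$ identical variables with $J$ variables whose correlations are all $1-\Delta$. As their common threshold grows, $\mu'/\mu\to J$ for any small $\Delta>0$.

For thresholds of size $O(\sqrt{\log J})$, the general bound of \citet{zhang} gives a relative error of order $(\log J)^{5/2}\sqrt\Delta$. With sample correlations, that is of order $(\log J)^{11/4}n^{-1/4}$. Theorem~\ref{thm:upper} improves this to $(\log J)^{3/2}n^{-1/2}$ and removes the restriction on the thresholds, though it requires the two models to have the same variances.

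The normal comparison lemma \citep{lishao} does decay with the thresholds, but it is a sum over pairs that ignores overlap. Repeating each of two normals $J/2$ times multiplies it by $J^2/4$ without changing $\mu$.

\subsection{Circumscribed polygon}

One test case of \citet{omc} is the regular polygon with $J=360$ sides around a circle of radius $6$. It has $\mu\doteq1.52\times10^{-8}$ and $\beta\doteq5.54$. The union bound is about $23\mu$. Move the normals in any way, in any number of dimensions, so that no distance grows by more than $10$\%. By~\eqref{eq:main} the new probability is at most about $1.34\mu$, and by~\eqref{eq:nojay} it is at most about $1.30\mu$.

\subsection{Equicorrelated half-spaces}\label{sec:sharp}

Here we show that~\eqref{eq:main} is sharp. Let $r=\sqrt{2\log J}$, and fix $b,w>0$ with $bw<1$. For independent $\dnorm(0,1)$ variables $Z,\xi_1,\dots,\xi_J$, take
$$
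\omega_j^\tran\bsx=\frac{Z+w\xi_j}{\sqrt{1+w^2}}\quad\text{and}\quad\tau_j=\frac{r(b+w)}{\sqrt{1+w^2}}.
$$
Then $\mu=\Pr(Z+w(M-r)\ge rb)$, where $M=\max_j\xi_j$. We have $\Pr(M>r+y)\le e^{-ry}$ for $y\ge0$, so Markov's inequality gives
$$
\mu\le e^{-r^2b^2/2}\,\e\bigl(e^{rbw(M-r)}\bigr)\le e^{-r^2b^2/2}/(1-bw).
$$
Also $M/r\to1$ in probability as $J\to\infty$, so $\mu\ge\Phi(-rb-o(r))/2$. Hence $\beta/r\to b$.

Given $t>1$ and $b'>0$, build two such models with
$$
b^2=(b')^2+\frac{t-1}{t+1},\qquad w=\frac1{(t+1)b},\qquad w'=\frac t{(t+1)b'}.
$$
Let $N=(t+1)^2(b')^2+t^2=(t+1)^2b^2+1$. Both models have threshold $r((t+1)(b')^2+t)/\sqrt N$. Their distances are $\ell_{ij}=\sqrt{2/N}$ and $\ell'_{ij}=t\sqrt{2/N}$. Therefore
$$
\frac{\beta^2-(\beta')^2}{2\log J}\to\frac{t-1}{t+1}.
$$
Because $b'$ is arbitrary, the constant is attained at every level of rarity $\mu'=J^{-(b')^2+o(1)}$.

\section{Power system models}\label{sec:power}

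In the DC model of \citet{omc}, the random power injections are $p\sim\dnorm(\eta,\Sigma)$, and failure $j$ occurs when $\gamma_j^\tran p\ge\kappa_j$. With $\sigma_j^2=\gamma_j^\tran\Sigma\gamma_j$, this is~\eqref{eq:mu} for
$$
\omega_j=\Sigma^{1/2}\gamma_j/\sigma_j\quad\text{and}\quad\tau_j=(\kappa_j-\gamma_j^\tran\eta)/\sigma_j.
$$
Suppose that the $\sigma_j$ are known and that the correlations are estimated from $n$ independent forecast errors $p-\eta$.

For $J=5772$, $n=10^5$ and $\alpha=0.05$ we get $\delta_n\log J\doteq0.213$. By~\eqref{eq:ratio}, with probability at least $0.95$, $\hat\mu$ is within a factor $1.25$ of $\mu$ whenever $\beta\ge9$. That range includes the reported value $3.7\times10^{-23}$. The statement holds at once for every dispatch $\eta$ and every set of limits $\kappa_j$, so they can be chosen after seeing the data.

More generally, let $u=8\delta_n\log J$. On the event in Theorem~\ref{thm:upper}, every risk level $\mu_0\le0.1$ satisfies
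$$
\{\eta\mid\hat\mu\le e^{-u}\mu_0\}\subseteq\{\eta\mid\mu\le\mu_0\}\subseteq\{\eta\mid\hat\mu\le e^u\mu_0\}.
$$
A chance constrained dispatch can thus be computed from estimated correlations with a safety factor that depends neither on the risk level nor on the number of decision variables.

\section{Discussion}\label{sec:disc}

We have found the sharp worst case effect of correlations on the probability of a union of Gaussian half-spaces, and the number of observations needed to learn that effect at all thresholds. The dependence among rare Gaussian events can be learned from data in which none of them occur.

The marginal probabilities are another matter. A small relative error $\epsilon$ in $\sigma_j$ changes $\log P_j$ by about $\epsilon\tau_j^2$, which does grow with rarity. Theorem~\ref{thm:upper} is uniform in $\tau$, so it also applies to estimated thresholds $\hat\tau$. It shows that $\hat\mu(\hat\tau)$ is close to $\mu(\hat\tau)$. Any error that grows with rarity therefore comes from the marginals. Our results do not address whether the Gaussian model itself is right so far into the tail.

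Three questions remain open here. The proof of Theorem~\ref{thm:lower} uses extremely small probabilities and a very large $J_0$, and a better rate may be possible at moderate rarity. That theorem also does not rule out a smaller dimension in Corollary~\ref{cor:jl} for an embedding tailored to a known $R$. Finally, the exponent in Theorem~\ref{thm:det} is too large for the algorithm to compete with ALOE, and a practical bound of similar quality would be useful.

\section*{Appendix: Proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}

We use two classical results. \citet{slepian} shows that, for a centered Gaussian vector $X$ with unit variances, $\Pr(X_j\le\tau_j\text{ for all }j)$ does not decrease when correlations increase. \citet{ehrhard} shows that $\Psi(K)=\Phi^{-1}(\Pr(\bsx\in K))$ satisfies
$\Psi(\lambda K+(1-\lambda)L)\ge\lambda\Psi(K)+(1-\lambda)\Psi(L)$
for closed convex sets $K,L$ of positive probability and $0<\lambda<1$.

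Let $\cp'(\tau)=\{\bsx\mid\bsx^\tran\omega_j'\le\tau_j\text{ for all }j\}$, so that $\beta'(\tau)=\Psi(\cp'(\tau))$. The set $\cp'(\lambda\tau+(1-\lambda)\sigma)$ contains $\lambda\cp'(\tau)+(1-\lambda)\cp'(\sigma)$. Therefore $\beta'$ is a concave function from $\real^J$ to $[-\infty,\infty)$. It is also continuous, because each $\bsx^\tran\omega'_j$ has a continuous distribution.

We may assume that $b=\beta'(\tau)\ge0$. Otherwise we raise all thresholds together until $\beta'=0$. That leaves the right side of~\eqref{eq:main} unchanged and cannot lower $\beta$. Since $\beta'$ is finite near $\tau$, it has a supporting plane there. That is, for some $\bsa\in\real^J$,
\begin{align}\label{eq:plane}
\beta'(\sigma)\le\bsa^\tran\sigma-g\quad\text{for all }\sigma\in\real^J,\quad\text{where } g=\bsa^\tran\tau-b.
\end{align}

Let $A=\sum_ja_j$ and $r=\sqrt{2\log J}$. Taking $\sigma=s\one$ in~\eqref{eq:plane} and using the union bound~\eqref{eq:union}, we find that
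$$
g\le As-\sqrt{s^2-r^2}\quad\text{for all }s\ge r.
$$
Letting $s\to\infty$ shows that $A\ge1$. Put $w=\sqrt{A^2-1}$. Taking $s=rA/w$, or $s\to\infty$ when $w=0$, gives
\begin{align}\label{eq:intercept}
g\le rw.
\end{align}

Next we add a common factor to the second model. For $Z\sim\dnorm(0,1)$ independent of $\bsx$, let
\begin{align}\label{eq:common}
Y_j=\bigl(\bsx^\tran\omega'_j+\sqrt{t^2-1}\,Z\bigr)/t.
\end{align}
These variables have unit variance and correlations $1-(1-R'_{ij})/t^2\ge R_{ij}$. We apply Slepian's inequality, condition on $Z$, and use~\eqref{eq:plane}:
\begin{align*}
\Phi(\beta)&\le\Pr(Y_j\le\tau_j\text{ for all }j)
=\e\Bigl(\Phi\bigl(\beta'(t\tau-\sqrt{t^2-1}\,Z\one)\bigr)\Bigr)\\
&\le\e\Bigl(\Phi\bigl(tb+(t-1)g-A\sqrt{t^2-1}\,Z\bigr)\Bigr).
\end{align*}
Since $\e(\Phi(u-vZ))=\Phi(u/\sqrt{1+v^2})$, this says that
\begin{align}\label{eq:key}
\beta\le\frac{tb+(t-1)g}{\sqrt{1+(t^2-1)A^2}}.
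\end{align}
By~\eqref{eq:intercept} and the Cauchy--Schwarz inequality, the numerator is at most
$$
t\cdot b+\sqrt{t^2-1}\,w\cdot r\sqrt{\frac{t-1}{t+1}}
\le\sqrt{t^2+(t^2-1)w^2}\,\sqrt{b^2+r^2\,\frac{t-1}{t+1}}.
$$
The first factor on the right is the denominator of~\eqref{eq:key}. This proves~\eqref{eq:main}.

If all thresholds equal $\tau_0$, then $g=A\tau_0-b$ and the numerator of~\eqref{eq:key} is $b+(t-1)A\tau_0$. The derivative of the right side of~\eqref{eq:key} with respect to $A$ then has the sign of $(t-1)(\tau_0-(t+1)Ab)$. Under the stated condition this is not positive for $A\ge1$. Taking $A=1$ gives $t\beta\le b+(t-1)\tau_0$, which is~\eqref{eq:nojay}. \qed

\subsection*{Proof of Lemma~\ref{lem:abs}}

Replacing $R$ and $R'$ by $(1-\lambda)R+\lambda I$ and $(1-\lambda)R'+\lambda I$ preserves the hypothesis, and $\mu$ is continuous in $R$. We may therefore assume that both are nonsingular. Along the segment joining them, $1-R_{ij}^2$ is concave and so it is at least its minimum over the two ends. It is then enough to show that
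\begin{align}\label{eq:ridge}
\sum_{i<j}(1-R_{ij}^2)\Bigl|\frac{\partial\mu}{\partial R_{ij}}\Bigr|\le29\log J
\end{align}
for every nonsingular $R$.

Let $\theta_{ij}$ be the angle between $\omega_i$ and $\omega_j$. Let $\bsz_{ij}$ be the point in their span at which constraints $i$ and $j$ hold with equality. Let $q_{ij}$ be the conditional probability, given those two equalities, that no other event occurs. Put $m_{ij}=q_{ij}\exp(-\Vert\bsz_{ij}\Vert^2/2)/(2\pi)$. The identity of \citet{plackett} says that $-\partial\mu/\partial R_{ij}$ is $q_{ij}$ times the bivariate density at $(\tau_i,\tau_j)$, which is $m_{ij}/\sin\theta_{ij}$. The sum in~\eqref{eq:ridge} is thus $\sum_{i<j}m_{ij}\sin\theta_{ij}$.

Let $B=2\sqrt{\log J}$. Pairs with $\Vert\bsz_{ij}\Vert>B$ contribute at most $1/(4\pi)<\log J$ in total. For any other pair, consider the points $\bsx$ whose nearest point in the polytope $\cp(\tau)$ has exactly constraints $i$ and $j$ active. These are the points of a face plus the cone generated by $\omega_i$ and $\omega_j$. In polar coordinates on that cone, their probability is at least
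$$
m_{ij}\theta_{ij}\int_0^{1/B}s\,e^{-Bs-s^2/2}\rd s\ge\frac{m_{ij}\theta_{ij}}{7B^2}.
$$
These sets are disjoint, so such pairs contribute at most $7B^2=28\log J$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

We construct many models that are hard to tell apart, and show that any two of them differ substantially in $\log\mu$ at some threshold vector.

\subsubsection*{The models}

For some absolute constant $c_0\in(0,1)$ and all large $m$, there is a set $\ce$ of at least $\exp(c_0m^2)$ symmetric $m\times m$ matrices with zero diagonal and operator norm at most $1/2$, whose squared Frobenius distances are all at least $c_0m$. To see this, let $N=m(m-1)/2$. At least half of the $2^N$ symmetric sign matrices with zero diagonal have norm at most $C\sqrt m$ \citep[Section 4.4]{vershynin}. By Hoeffding's inequality, a Hamming ball of radius $N/4$ holds at most a fraction $e^{-N/8}$ of the $2^N$ matrices. Choosing greedily, we get $e^{N/8}/2$ matrices of small norm at mutual Hamming distance over $N/4$. We divide them by $2C\sqrt m$.

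Let $h=c_0/128$ and $m=\lfloor\log(J)/\log(17/h)\rfloor$. Taking $J_0$ large makes $m$ as large as we need. Let
$$
V=\{v\in h\ints^m\mid\Vert v\Vert\le3\sqrt m\}.
$$
A ball of radius $a\sqrt m$ in $\real^m$ has volume at most $(a\sqrt{2\pi e})^m$, so $|V|\le(17/h)^m\le J$. We index the events by $V$, repeating one of them to make $J$ in all. Let $\zeta=h\sqrt{m/n}$, which is at most $h$ because $n\ge\log J\ge m$.

For $E\in\ce$ put $\Sigma=I+\zeta E$. Let $Y\sim\dnorm(0,\Sigma)$, and let $Z$ and $\xi_v$ be $\dnorm(0,1)$, all independent. For a large number $s$, define
$$
X_v=a_vZ+s^{-1}v^\tran Y+s^{-3/2}\xi_v,\qquad a_v=\bigl(1-s^{-2}v^\tran\Sigma v-s^{-3}\bigr)^{1/2}.
$$
The $X_v$ have unit variance. Their correlation matrix is the model indexed by $E$.

The vector $X$ is a fixed function of $(Z,Y,W)$, where $W_v=a_vZ+s^{-3/2}\xi_v$. Between two of the models, the Kullback--Leibler divergence of $Y$ is at most $\zeta^2m$, because $x-\log(1+x)\le x^2$ for $x\ge-1/2$. Their coefficients $a_v$ differ by $O(s^{-2})$, so $W$ given $Z$ adds only $O(1/s)$. Here $J$ and $n$ are held fixed. For large $s$, the divergence between any two models for $n$ observations is therefore at most $K=h^2m^2+1$. By Fano's inequality \citep{yu}, any rule for guessing $E$ has, for some $E$, an error probability of at least
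\begin{align}\label{eq:fano}
1-(K+\log2)/\log|\ce|\ge1/2.
\end{align}

\subsubsection*{The limiting probabilities}

For a positive definite matrix $B$, use the thresholds $\tau_v=s+v^\tran Bv/(2s)$. Solving each inequality $X_v\ge\tau_v$ for $Z$ gives $\mu=\e(\Phi(-s+M_s/s))$, where
$$
M_s=\max_{v\in V}\Bigl\{\frac{v^\tran Y+s^{-1/2}\xi_v-v^\tran Bv/2}{a_v}-s^2(a_v^{-1}-1)\Bigr\}
\to\max_{v\in V}\Bigl\{v^\tran Y-\frac{v^\tran(B+\Sigma)v}2\Bigr\}
$$
as $s\to\infty$. The ratio $\Phi(-s+u/s)/\Phi(-s)$ tends to $e^u$ locally uniformly, and it is at most $e^{2|u|}$ for $s\ge1$. By dominated convergence and the substitution $Y=\Sigma y$,
\begin{align}\label{eq:theta}
\frac\mu{\Phi(-s)}\to\theta_B(\Sigma)=\frac{\det(\Sigma)^{1/2}}{(2\pi)^{m/2}}\int_{\real^m}\exp\Bigl(-\frac12\min_{v\in V}Q_\Sigma(v,y)\Bigr)\rd y,
\end{align}
where $Q_\Sigma(v,y)=v^\tran Bv+(y-v)^\tran\Sigma(y-v)$. This is a limit of the type found by \citet{husler}. The version with $B=0$ is the Shtarkov integral, whose behavior under contractions and scaling is studied by \citet{mourtada}.

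\subsubsection*{Separating two models}

Fix distinct $E,E'\in\ce$. Let $D=E'-E$ and $\Sigma_x=I+\zeta E+xD$, so that $\Sigma_0$ and $\Sigma_\zeta$ are the two covariance matrices. For $|x|\le h$ the eigenvalues of $\Sigma_x$ lie in $[1/2,3/2]$. Choose
$$
B=4(I+D/2)^{-1}-\Sigma_0.
$$
Its eigenvalues lie in $[1,8]$. Because $\tr(D)=0$,
\begin{align}\label{eq:slope}
\tfrac12\tr\bigl((B+\Sigma_0)^{-1}D\bigr)=\tr(D^2)/16\ge c_0m/16.
\end{align}

Let $p(x)=\frac12\log\det\Sigma_x$, and let $\psi(x)$ be the logarithm of the integral in~\eqref{eq:theta} at $\Sigma_x$. Then $\log\theta_B(\Sigma_x)=p(x)+\psi(x)$ up to a constant. The exponent in that integral is a maximum of affine functions of $x$, so $\psi$ is convex by H\"older's inequality.

Let $\psi_0$ be the same function with $\real^m$ in place of $V$. Completing the square,
$$
Q_\Sigma(v,y)=y^\tran(B^{-1}+\Sigma^{-1})^{-1}y+(v-v_y)^\tran(B+\Sigma)(v-v_y),
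$$
where $v_y=(B+\Sigma)^{-1}\Sigma y$. Thus $\psi_0(x)=\frac12\log\det(B+\Sigma_x)-p(x)$ up to a constant. On $[-h,h]$ we have $p''\ge-2m$, and so $\psi_0''\le2m$.

Clearly $\psi\le\psi_0$. In the other direction, $y\sim\dnorm(0,B^{-1}+\Sigma_x^{-1})$ has $\e(\Vert y\Vert^2)\le3m$, and $\Vert v_y\Vert\le\Vert y\Vert$. With probability at least $1/2$, then, $\Vert v_y\Vert^2\le6m$ and the nearest point $v$ of $h\ints^m$ belongs to $V$. That point has $\Vert v-v_y\Vert^2\le h^2m/4$, and $\Vert B+\Sigma_x\Vert\le10$. For large $m$ we get
$$
\psi\ge\psi_0-\tfrac54h^2m-\log2\ge\psi_0-2h^2m\quad\text{on }[-h,h].
$$

This error can be much larger than the difference we want to detect. Convexity converts it into an error in the slope:
$$
\frac{\psi(\zeta)-\psi(0)}\zeta\ge\frac{\psi(0)-\psi(-h)}h\ge\frac{\psi_0(0)-\psi_0(-h)}h-2hm\ge\psi_0'(0)-3hm.
$$
Also $(p(\zeta)-p(0))/\zeta\ge p'(0)-hm$. The sum $\psi_0'(0)+p'(0)$ is the left side of~\eqref{eq:slope}. Therefore
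$$
\log\theta_B(\Sigma_\zeta)-\log\theta_B(\Sigma_0)\ge\zeta m(c_0/16-4h)=c_0\zeta m/32.
$$

There are finitely many pairs $E,E'$. For large enough $s$, each pair has a threshold vector at which the two values of $\log\mu$ differ by at least $c_0\zeta m/40$. An estimate of $\log\mu$ with error below $c_0\zeta m/80$ at all of those vectors identifies $E$. By~\eqref{eq:fano} that fails with probability at least $1/2$ for some $E$. Finally $\zeta m=hm^{3/2}/\sqrt n$ and $m\ge c\log J$. \qed

\subsection*{Proof of Theorem~\ref{thm:det}}

Given $N$ vectors, the deterministic polynomial time algorithm of \citet{eio} finds a linear map into $O(\delta^{-2}\log N)$ dimensions that preserves their squared lengths to within a factor $1\pm\delta/3$. We apply it to the $\omega_j$, and to $e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$ for an orthonormal basis $e_1,e_2$ of each plane spanned by two of the $\omega_j$. The Gram matrix of $Ge_1$ and $Ge_2$ then has eigenvalues in $[1-\delta,1+\delta]$. After adding rows of zeros if necessary, we have carried out step 1.

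Let $\mu''$ be the union probability for the variables $Y_j$ in~\eqref{eq:common}. Their distances are $\ell'_{ij}/t$. By Lemma~\ref{lem:linear} and the triangle inequality, their distortion from $\Omega$ is at most $2\delta$. Corollary~\ref{cor:rare} gives $|\log(\mu''/\mu)|\le16\delta\log J$. Integrating out $Z$,
$$
\mu''=\int_{\real^k}\max_jf_j(\bsz)\rd\bsz,\quad\text{and}\quad\int_{\real^k}f_j(\bsz)\rd\bsz=P_j\le\mu''.
$$

Since $0<-(\log\Phi)''<1$ and $t^2-1\ge\delta$, the Hessian of $-\log f_j$ lies between $I$ and $I+\omega'_j(\omega'_j)^\tran/\delta$. At $\tau_j\omega'_j/t$, the gradient of $\log f_j$ has length $(\varphi(u)/\Phi(-u)-u)/\sqrt{t^2-1}$, where $u=\tau_j\sqrt{t^2-1}/t$. We have $u>0$ because $\mu\le0.1$, so this length is at most $\delta^{-1/2}\le\sqrt k$. The mode $\bsz_j$ of $f_j$ is therefore within $\sqrt k$ of $\tau_j\omega'_j/t$.

Let $U_j$ be the union of the cubes of side $h$ centered at the points of $L_j$. It contains the ball of radius $3\sqrt k$ about $\bsz_j$ and lies in the ball of radius $7\sqrt k$. On $U_j$ the gradient of $\log f_j$ has length at most $14\sqrt k/\delta$. Within each cube, $\log f_j$ differs from its value at the center by at most $7hk/\delta=\delta\log J$. Hence $\check\mu$ is within a factor $J^\delta$ of $\int\max_j(f_j1_{U_j})$.

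The Hessian bounds give $P_j\ge f_j(\bsz_j)(2\pi)^{k/2}\sqrt{\delta/2}$, and then
$$
\int_{U_j^c}f_j(\bsz)\rd\bsz\le f_j(\bsz_j)(2\pi)^{k/2}\Pr(\chi^2_{(k)}>9k)\le\sqrt{2/\delta}\,e^{-2k}P_j.
$$
Restricting to the sets $U_j$ thus removes at most a fraction $J\sqrt{2/\delta}\,e^{-2k}\le\delta/2$ of $\mu''$, and $1-\delta/2\ge J^{-\delta}$. Altogether $|\log(\check\mu/\mu)|\le18\delta\log J\le\epsilon\log J$.

For the cost, comparing volumes gives $|L_j|\le(25/h)^k$, and $h\ge c\delta^4$. The points of each $L_j$ can be listed one coordinate at a time, and the lists can be merged by sorting. This takes $J^{O(\epsilon^{-2}\log(2/\epsilon))}$ steps. \qed

\end{document}
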